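# Data Sets as Feature Fields: A Short Proof of the EquivDeepSets Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The EquivDeepSets theorem of Holderrieth, Hutchinson and Teh says that every equivariant, permutation-invariant map from data sets to feature fields factors through a kernel embedding. Its proof recovers first the locations and then the values of a data set by interpolation in a reproducing kernel Hilbert space, and it refers to the ConvDeepSets theorem for continuity. We give a proof that uses only finite sums. A data set is itself a finitely supported field, the embedding is linear in this field, and injectivity becomes one application of the definition of strict positive definiteness. The same observation gives a short proof that continuous maps have continuous decoders, without the closedness assumption of earlier work.

## 1. Introduction

A Conditional Neural Process turns finitely many observations of a field into a prediction of the whole field. If space has no preferred origin or orientation, moving the observations should move the prediction with them. The EquivDeepSets theorem (Holderrieth et al., 2021, Theorem 2) describes all maps with this property: each consists of a fixed kernel encoder followed by an equivariant decoder. It is the main structural result of that paper and the basis of Steerable Conditional Neural Processes.

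The substance of the theorem is that the encoder loses nothing except the order of the data. The original proof passes to a reproducing kernel Hilbert space (RKHS) and uses the fact that the kernel is interpolating. One family of test functions matches the locations of two data sets, in both directions. After relabelling, a second family matches their values.

None of this is needed if we subtract the two data sets *before* applying the kernel. Their difference is a finitely supported field, and pairing it with its own embedding shows that it vanishes. This note contributes the following:

1. We prove the EquivDeepSets theorem, including its continuity clause, for every admissible matrix-valued kernel. The proof uses no interpolation, no reproducing property and no outside result.
2. We prove a converse to the continuity clause, of the kind found in the ConvDeepSets theorem (Gordon et al., 2020), using the Cauchy–Schwarz inequality and the Bolzano–Weierstrass theorem. This goes beyond the original statement and is not needed for item 1.

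## 2. Fields, Data Sets and Kernels

We work in the setting of Holderrieth et al. (2021).

**Fields.** Fix a subgroup $H\subset O(n)$. Let $G$ consist of the maps $g=t_ah$ of $\mathbb R^n$, where $t_a$ is translation by $a\in\mathbb R^n$ and $h\in H$. For an orthogonal representation $\rho$ of $H$, let $\mathcal F_\rho$ be the space of maps from $\mathbb R^n$ to the space on which $\rho$ acts. The group $G$ acts on $\mathcal F_\rho$ by
$$
(g.F)(gx)=\rho(h)F(x).
$$
We fix two such representations, $\rho_{\rm in}$ on $\mathbb R^d$ and $\rho_{\rm out}$. We put $\rho_E=\rho_{\rm triv}\oplus\rho_{\rm in}$, where $\rho_{\rm triv}$ is the trivial representation on $\mathbb R$. We write $C_b\subset\mathcal F_{\rho_{\rm out}}$ for the bounded continuous fields with the supremum norm.

**Data sets.** A *list* is a tuple $Z=((x_i,y_i))_{i=1}^m$, $m\ge0$, with locations $x_i\in\mathbb R^n$ and values $y_i\in\mathbb R^d$. It transforms by
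$$
g.Z=((gx_i,\rho_{\rm in}(h)y_i))_{i=1}^m .
$$
A *data set* is a list with distinct locations, and $\mathcal Z$ is the collection of all data sets. Lists converge to $Z$ if they eventually have the length of $Z$ and converge to it entry by entry.

**Kernels.** Let $K:\mathbb R^n\times\mathbb R^n\to\mathbb R^{(d+1)\times(d+1)}$ satisfy $K(x',x)=K(x,x')^T$. It is *$\rho_E$-equivariant* if
$$
K(gx,gx')=\rho_E(h)K(x,x')\rho_E(h)^T\quad\text{for all } g=t_ah\in G. \tag{1}
$$
The cases $g=t_a$ and $g=h$, which together imply (1), are the stationarity and angular constraints of Holderrieth et al. (2021). The kernel is *strictly positive definite* if
$$
\sum_{x,x'}u(x)^TK(x,x')u(x')>0 \tag{2}
$$
for every nonzero, finitely supported $u:\mathbb R^n\to\mathbb R^{d+1}$. We call $K$ *admissible* if it satisfies (1) and (2). Examples are $\mathbf 1[x=x']\,I$ and the RBF kernel $e^{-|x-x'|^2}I$.

## 3. Equivariant Deep Sets

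### 3.1 Encoder

Put $\phi(y)=(1,y)^T$. To a list $Z$ we associate the finitely supported field
$$
u_Z(x)=\sum_{i:\,x_i=x}\phi(y_i).
$$
Its first coordinate counts the entries of $Z$ located at $x$. If $Z$ is a data set, its entries are exactly the pairs $(x,y)$ with $u_Z(x)=(1,y)^T$.

For finitely supported $u$, let $Tu=\sum_{x'}K(\cdot,x')u(x')$. The encoder is this linear map applied to $u_Z$:
$$
E(Z)=\sum_{i=1}^mK(\cdot,x_i)\phi(y_i)=Tu_Z .
$$

To speak of continuity, we give the range of $T$ the inner product
$$
\langle Tu,Tv\rangle=\sum_{x,x'}u(x)^TK(x,x')v(x')=\sum_xu(x)^T(Tv)(x). \tag{3}
$$
By the last expression and symmetry, it depends only on $Tu$ and $Tv$. Its norm $\|\cdot\|$ is the usual RKHS norm. The RKHS itself is the completion of this space, which we never need.

### 3.2 Decoder

Let $\mathcal Z'\subset\mathcal Z$ be any collection that is stable under $G$ and under permutations, for instance $\mathcal Z$ itself.

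**Theorem 1 (EquivDeepSets).** *Let $K$ be admissible. A map $\Phi:\mathcal Z'\to\mathcal F_{\rho_{\rm out}}$ is $G$-equivariant and permutation invariant if and only if*
$$
\Phi=\Psi\circ E
$$
*for some $G$-equivariant map $\Psi:\mathcal F_{\rho_E}\to\mathcal F_{\rho_{\rm out}}$.*

*If moreover $K$ is continuous and $\Psi$ restricts to a continuous map $E(\mathcal Z')\to C_b$, then $\Phi$ is continuous.*

Appendix A.1 contains the complete proof.

Since admissible kernels exist, Theorem 1 gives the original statement whether $K$ is prescribed or is chosen as part of the representation. The original continuity clause also assumes that $\mathcal Z'$ is closed, that $K$ decays at infinity, and that $\Psi$ is continuous on the RKHS. It is therefore a special case of the clause above.

### 3.3 Continuous Decoders

Theorem 1 passes continuity from $\Psi$ to $\Phi$. The next result goes in the other direction.

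**Theorem 2.** *Let $K$ be admissible and continuous, with $K(x,x')\to0$ as $|x-x'|\to\infty$. Assume one of the following:*

*(a) the lengths and the values of the data sets in $\mathcal Z'$ are bounded;*

*(b) $K=k\oplus K_0$ is block diagonal, where $k$ is a scalar kernel with nonnegative values.*

*If $\Phi=\Psi\circ E:\mathcal Z'\to C_b$ is continuous, then so is the restriction of $\Psi$ to $E(\mathcal Z')$.*

We prove this in Appendix A.2.

Condition (a) corresponds to the bounded size and compact output space assumed by Gordon et al. (2020). Condition (b) covers the diagonal RBF kernel used in the experiments of Holderrieth et al. (2021). It allows $\mathcal Z'=\mathcal Z$, so the data sets may have arbitrarily many points, arbitrarily large values and arbitrarily close locations.

## 4. Related Work

**Representation theorems.** The strategy of proving that a sum encoder is injective and composing with its inverse goes back to Zaheer et al. (2017). Gordon et al. (2020) carried it out for kernel encoders and translations. They showed that the encoder is a homeomorphism onto its image, modulo permutations, on closed collections of bounded size; see also Bruinsma (2022, Theorem 4.8). Kawano et al. (2021) treated scalar fields under more general groups, and Holderrieth et al. (2021) treated steerable fields. Step 2 of Appendix A.1 is the equivariance and factorisation argument of Holderrieth et al. in compressed form. Our simplification concerns injectivity and continuity.

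**Injectivity of kernel embeddings.** Deducing injectivity of a linear kernel embedding from positivity of its quadratic form is a standard argument for embeddings of measures (Sriperumbudur et al., 2011). The field $u_Z$ also has a precedent: on a pixel grid, it is the mask and masked image which Gordon et al. (2020) feed to a convolution in their implementation. We claim neither idea as new. Our point is that together they replace the interpolation argument. Young (2026, Proposition 20) gives another short proof of injectivity, which begins by recovering the locations with the Fourier transform. It assumes a scalar filter whose Fourier transform does not vanish, so it does not cover all admissible kernels.

**Compactness up to translation.** In Appendix A.2 we recentre a sequence at a point that escapes to infinity. This is a familiar device from the concentration-compactness method (Lions, 1984), although we use no result of that theory.

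## 5. Limitations and Future Work

Like the original theorem, our results concern data sets with distinct locations. Gordon et al. (2020) and Kawano et al. (2021) also allow repeated locations for scalar values, by adding higher powers of $y$ to $\phi$.

Theorem 2 asserts continuity on the image of the encoder only. Some hypothesis such as (a) or (b) is necessary: Appendix B shows that closedness of $\mathcal Z'$ and continuity and decay of $K$ do not suffice. It would be interesting to characterise the kernels for which Theorem 2 holds on all of $\mathcal Z$.

## 6. Conclusion

Once a data set is regarded as a finitely supported field, the kernel encoder is a linear map, and strict positive definiteness makes it injective. The EquivDeepSets theorem follows in a few lines. The argument also distinguishes a data set from every list with repeated locations, which is why closedness can be dropped when proving that the decoder is continuous.

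## A. Proofs

### A.1 Proof of Theorem 1

**Step 1: If $Z$ is a data set and $W$ is any list with $E(W)=E(Z)$, then $W$ is a permutation of $Z$.**

The field $u=u_W-u_Z$ satisfies $Tu=0$, so
$$
\sum_{x,x'}u(x)^TK(x,x')u(x')=\sum_xu(x)^T(Tu)(x)=0 .
$$
By (2), $u_W=u_Z$. The first coordinate shows that $W$ also has distinct locations. Hence both lists consist of the pairs $(x,y)$ with $u_Z(x)=(1,y)^T$.

**Step 2: Factorisation.**

The encoder is a sum, so it is permutation invariant. It is equivariant by (1) and orthogonality of $\rho_E$:
$$
E(g.Z)(gx)=\sum_iK(gx,gx_i)\rho_E(h)\phi(y_i)=\rho_E(h)E(Z)(x).
$$
Thus $\Psi\circ E$ has both symmetries whenever $\Psi$ is equivariant.

Conversely, suppose $\Phi$ has both symmetries. Set $\Psi(E(Z))=\Phi(Z)$ for $Z\in\mathcal Z'$, which is unambiguous by Step 1, and set $\Psi=0$ outside $E(\mathcal Z')$. For $F=E(Z)$ with $Z\in\mathcal Z'$,
$$
\Psi(g.F)=\Phi(g.Z)=g.\Psi(F).
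$$
For any other $F$, both $\Psi(g.F)$ and $g.\Psi(F)$ vanish, because $E(\mathcal Z')$ is $G$-stable.

**Step 3: Continuity.**

For lists $Z=((x_i,y_i))_i$ and $W=((x'_l,y'_l))_l$, put
$$
b(Z,W)=\langle E(Z),E(W)\rangle=\sum_{i,l}\phi(y_i)^TK(x_i,x'_l)\phi(y'_l).
$$
If $K$ is continuous, so is $b$. Then, as $W\to Z$,
$$
\|E(W)-E(Z)\|^2=b(W,W)-2b(Z,W)+b(Z,Z)\to0 .
$$
So $E$ is continuous, and therefore so is $\Psi\circ E$. ∎

### A.2 Proof of Theorem 2

Let $Z_j,Z\in\mathcal Z'$ with $\|E(Z_j)-E(Z)\|\to0$. It suffices to find a subsequence of $(Z_j)$ converging to a permutation of $Z$. Indeed, $\Phi(Z_j)\to\Phi(Z)$ along such a subsequence. The same argument applies to every subsequence of $(Z_j)$, so $\Psi(E(Z_j))\to\Psi(E(Z))$.

For $f$ in the range of $T$ and a unit vector $c$, (3), Cauchy–Schwarz and stationarity give
$$
c^Tf(x)=\langle K(\cdot,x)c,f\rangle\le\|K(0,0)\|_{\rm op}^{1/2}\,\|f\| .
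$$
Hence the fields $E(Z_j)$ are uniformly bounded and converge uniformly to $E(Z)$. We first assume (a).

**Step 1: The locations are bounded.**

Otherwise, along a subsequence, $Z_j$ has a location $a_j$ with $|a_j|\to\infty$. Put $W_j=t_{-a_j}.Z_j$. Since $E(Z)$ vanishes at infinity, uniform convergence gives
$$
E(W_j)(x)=E(Z_j)(x+a_j)\to0\quad\text{for every }x.
$$
Pass to a further subsequence along which $W_j$ has constant length, each value converges, and each location either converges or tends to infinity. Let $W$ list the limits of the entries whose locations converge. It is nonempty, because every $W_j$ has a location at the origin. By continuity and decay of $K$,
$$
E(W)(x)=\lim_jE(W_j)(x)=0\quad\text{for every }x.
$$
Thus $W$ has the same embedding as the empty data set, contradicting Step 1 of Appendix A.1.

**Step 2: Passing to the limit.**

Lengths, values and locations are now bounded, so a subsequence of $(Z_j)$ converges to a list $W$. By continuity of $K$, we have $E(W)=E(Z)$. By Step 1 of Appendix A.1, $W$ is a permutation of $Z$. This proves the theorem under (a).

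Steps 1 and 2 did not use membership in $\mathcal Z'$. They apply to any data sets with bounded lengths and values whose embeddings converge uniformly to that of a data set.

**Step 3: Reduction of (b) to (a).**

Write $Z_j=((x_{j,i},y_{j,i}))_{i=1}^{m_j}$. By (2), the block $K_0$ is positive definite and $k(0,0)>0$. Since $k\ge0$,
$$
\|E(Z_j)\|^2\ge\sum_{i,l}k(x_{j,i},x_{j,l})\ge m_j\,k(0,0).
$$
So the lengths are bounded.

Let $Z_j^\circ$ and $Z^\circ$ be obtained by setting all values to zero. This sets the last $d$ channels of the embedding to zero and leaves the first unchanged, so $E(Z_j^\circ)\to E(Z^\circ)$ uniformly. By Steps 1 and 2, along a subsequence the locations of $Z_j$ converge to the distinct locations of $Z$, in some order.

Along this subsequence, the block matrices $\Gamma_j=[K(x_{j,i},x_{j,l})]_{i,l}$ converge to a matrix that is invertible by (2). Therefore
$$
\big(\phi(y_{j,i})\big)_i=\Gamma_j^{-1}\big(E(Z_j)(x_{j,i})\big)_i
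$$
is bounded. The values are thus bounded as well, and Step 2 completes the proof. ∎

## B. A Continuous Map with No Continuous Decoder

We show that Theorem 2 fails if both (a) and (b) are dropped, even for closed $\mathcal Z'$. Take $n=d=1$, $H$ trivial and $K=kI$, where
$$
k(x,x')=\int_J\cos\big(\xi(x-x')\big)\,d\xi,\qquad J=[\pi-\tfrac12,\pi+\tfrac12].
$$
This kernel is stationary, continuous and decaying. It satisfies (2), because
$$
\sum_{l,l'}c_lc_{l'}k(x_l,x_{l'})=\int_J\Big|\sum_lc_le^{\mathrm i\xi x_l}\Big|^2d\xi
$$
and a nontrivial exponential sum with distinct frequencies cannot vanish on an interval.

Let $a_l=1+10^{-l-1}$ for $l\ge1$. The $2^N$ subset sums of $a_1,\dots,a_N$ are distinct. Let $Z_N$ be the data set with these locations and all values zero. For $\xi\in J$ we have $|1+e^{\mathrm i\xi a_l}|\le|\xi a_l-\pi|\le0.6$, so
$$
\|E(Z_N)\|^2=\int_J\prod_{l=1}^N|1+e^{\mathrm i\xi a_l}|^2\,d\xi\le0.36^N .
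$$

Let $\mathcal Z'$ consist of the empty data set and all translates and permutations of the $Z_N$. It is closed among all lists, since in each positive length it is a finite union of lines. Let $\Phi(Z)$ be the constant scalar field equal to the length of $Z$. Then $\Phi$ is continuous, equivariant and permutation invariant. However, $E(Z_N)\to0=E(\varnothing)$, while every decoder satisfies $\Psi(E(Z_N))=2^N$. Hence no decoder for $\Phi$ is continuous on $E(\mathcal Z')$.
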